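# Integrality Gaps of Set Packing Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set packing relaxation sends a 0/1 polytope into the antidominant of a stable set polytope by an affine map with integer coefficients. We bound the strength of such relaxations when *all* stable set inequalities are used. For max cut on $n$ vertices, a conflict graph with $n(n-1)$ nodes achieves integrality gap at most $3/2$, while a gap below $3/2-\varepsilon$ requires $2^{n^{\Omega_\varepsilon(1)}}$ nodes. For the acyclic subdigraph and the linear ordering problem, the gap tends to the trivial value 2 for all relaxations of quasi-polynomial size, and also for the exponential relaxation of Borndörfer and Weismantel. Integrality of the map is essential: with rational coefficients, max cut and linear ordering have relaxations of polynomial size and gap 1.

**Mathematics Subject Classification.** 90C10, 90C27, 90C57

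## 1 Introduction

We ask how well a combinatorial optimization problem can be approximated by a *set packing relaxation*.

Borndörfer & Weismantel [2000] construct such relaxations for ordering and cut problems. The nodes of a *conflict graph* carry integral affine functions that are at most one on all feasible solutions, and an edge records that two functions never equal one together. Each stable set inequality of this graph then *expands* to a valid inequality for the original problem. Fence, Möbius ladder, and 2-chorded cycle inequalities arise in this way from cliques and odd cycles.

One can try to improve these results by expanding further stable set inequalities, or by choosing better conflict graphs. We bound the effect of both at once. The graph and the integral map are arbitrary, and the entire stable set polytope is available, regardless of the cost of optimizing over it. Lower bounds for linear programs do not settle this question. Indeed, we give a set packing relaxation of max cut of quadratic size whose gap no polynomial size linear program attains.

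Section 2 fixes the model and recalls earlier lower bounds. Section 3 treats the acyclic subdigraph and the linear ordering problem on $n$ items. For fixed $\varepsilon>0$ and large $n$, no relaxation with at most $\exp(\exp((\ln n)^{1/20}))$ nodes has gap below $2-\varepsilon$, and neither does the relaxation on all acyclic arc sets. The proof rests on a random tournament that is almost surely transitive on any given triple, yet outperforms every linear order by a factor close to two. Section 4 shows that the threshold for max cut is exactly $3/2$, and extends the lower bound to clique partitioning with agreement objectives. Section 5 shows that the bounds for max cut and linear ordering fail for rational maps.

## 2 Terminology

For a graph $\mathfrak G=(\mathfrak V,\mathfrak E)$, let $P_{\rm SSP}(\mathfrak G)$ be its stable set polytope and $\check P_{\rm SSP}(\mathfrak G):=P_{\rm SSP}(\mathfrak G)-\mathbb R_+^{\mathfrak V}$ the antidominant. Let $P\subseteq\mathbb R^E$ be a 0/1 polytope. A *set packing relaxation* of $P$ consists of a graph $\mathfrak G$ and an affine map $\pi:\mathbb R^E\to\mathbb R^{\mathfrak V}$, with integer coefficients and constant terms, such that
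$$\pi(P)\subseteq \check P_{\rm SSP}(\mathfrak G).$$
All relaxations in Borndörfer & Weismantel [2000] have this form; see Borndörfer & Weismantel [2001] for the general method. The *size* of the relaxation is $|\mathfrak V|$. Its *feasible region* and its *gap* are
$$Q:=\{x\in[0,1]^E\cap\operatorname{aff}P:\ \pi(x)\in\check P_{\rm SSP}(\mathfrak G)\},\qquad \sup_{w\ge0,\ w\ne0}\ \frac{\max_{x\in Q}w^Tx}{\max_{x\in P}w^Tx}.$$
The *slack* of a node $\mathfrak v$ is $s_{\mathfrak v}:=1-\pi_{\mathfrak v}$. Any valid rational inequality can be scaled and added as an isolated node, so the model includes explicit side constraints. The following facts are immediate from the definitions.

**2.1 Observation (Slacks and Random Stable Sets)**

*(i) On $P$ we have $s_{\mathfrak v}\ge0$ for all nodes and $s_{\mathfrak u}+s_{\mathfrak v}\ge1$ for all edges.*

*(ii) $\pi(x)\in\check P_{\rm SSP}(\mathfrak G)$ if and only if some random stable set $S$ satisfies $\Pr[\mathfrak v\in S]\ge1-s_{\mathfrak v}(x)$ for all $\mathfrak v$.*

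We write $[n]=\{1,\dots,n\}$. The convex hulls of the acyclic arc sets and of the linear orders on $[n]$ are $P_{\rm ASP}$ and $P_{\rm LOP}$. Those of the cuts, the multicuts with at most $k$ parts, and all multicuts of $K_n$ are $P_{\rm MCP}$, $P_{k\text{-MCP}}$, and $P_{\rm CPP}$. For $k\ge2$, each of them contains the *center* $c:=\frac12\mathbf 1$, so no gap exceeds 2.

Three kinds of earlier lower bounds are closest to ours.

**Special Inequalities.** Newman & Vempala [2001] show that the standard linear ordering relaxation keeps gap 2 when all fence inequalities are added, and gap at least $33/17$ when all Möbius ladder inequalities are added.

**Lift and Project.** Charikar, Makarychev & Makarychev [2009] prove gap $2-\varepsilon$ for max cut and for the acyclic subdigraph problem after $n^{\Omega_\varepsilon(1)}$ Sherali–Adams rounds.

**Extended Formulations.** Chan, Lee, Raghavendra & Steurer [2016] transferred the max cut bound to arbitrary linear programs of polynomial size. We use the following case of a later improvement.

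**2.2 Theorem (Kothari, Meka & Raghavendra [2017, Theorem 1.2 and Corollary 1.3])**
*For every $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$, every polytope $L\supseteq P_{\rm MCP}$ described by at most $2^{n^\gamma}$ inequalities admits a nonzero $w\ge0$ with $\max_Lw^Tx\ge(2-\varepsilon)\max_{P_{\rm MCP}}w^Tx$.*

These results do not apply to $Q$ directly. Stable set inequalities can have large support, and stable set polytopes need not have small extended formulations (Fiorini, Massar, Pokutta, Tiwary & de Wolf [2015]).

## 3 The Acyclic Subdigraph and the Linear Ordering Problem

In this section we construct a point of $Q$ whose value is almost twice the optimum. We call the elements to be ordered *items*. A *tournament* is an arbitrary orientation of all pairs of items, identified with its incidence vector. It is a linear order if and only if it has no cyclic triple.

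### 3.1 An Almost Transitive Random Tournament

Let $D\ge3$ be an integer, and put
$$q:=D^{13},\qquad d:=q^4,\qquad \rho:=4qD^3.$$
For $i\in[q]$ let $h_i:=(1,i,\dots,i^{D-1})$. Any $D$ of these vectors are linearly independent.

Divide the coordinates of $\mathbb R^\rho$ into $4q$ *blocks* $(t,i)$, $t\in[4]$, $i\in[q]$, each a copy of $(\mathbb R^D)^{\otimes3}$. For $\alpha\in[q]^4$, let $g_\alpha\in\mathbb Z^\rho$ have the entry $\bigotimes_{t'\ne t}h_{\alpha_{t'}}$ in block $(t,\alpha_t)$ for $t=1,\dots,4$, and zero in all other blocks. These $d$ vectors are distinct, each has exactly four nonzero blocks, and their coordinates lie in $[0,q^{3D}]$.

For $e\in\mathbb R^{[q]^4}$ put $\Phi(e):=\sum_\alpha e_\alpha g_\alpha$. Call $y$ *short* if $y\in\operatorname{im}\Phi$ and, for each $t$, at most $D/3$ of the blocks $y_{t,i}$ are nonzero. The map $\Phi$ has a large kernel, but it can be inverted consistently on short vectors.

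**3.1 Lemma (Local Inverse)**
*One can assign to each short $y$ a vector $e(y)\in\mathbb R^{[q]^4}$ such that $e(g_\alpha)$ is the $\alpha$-th unit vector, $e(-y)=-e(y)$, and $e(y+y')=e(y)+e(y')$ whenever $y$, $y'$, and $y+y'$ are short.*

**Proof.** Put $\Psi(e):=\sum_\alpha e_\alpha\,h_{\alpha_1}\otimes\dots\otimes h_{\alpha_4}$. If $\otimes_t$ denotes insertion of a factor at position $t$, then
$$\Psi(e)=\sum_{i\in[q]}h_i\otimes_t\Phi(e)_{t,i}\qquad(t=1,\dots,4).\tag{1}$$
A *$k$-box* is a product $I_1\times\dots\times I_4\subseteq[q]^4$ with all $|I_t|\le k$. The tensors $h_{\alpha_1}\otimes\dots\otimes h_{\alpha_4}$ indexed by a $D$-box are linearly independent. By (1), therefore,
$$\Phi(e)=0\ \text{ and $e$ is supported on a $D$-box}\quad\Longrightarrow\quad e=0.\tag{2}$$

Let $y=\Phi(f)$ be short. Put $I_t:=\{i:y_{t,i}\ne0\}$ and $U_t:=\operatorname{span}\{h_i:i\in I_t\}$. By (1), $\Psi(f)$ lies in the tensor product that has $U_t$ at position $t$ and $\mathbb R^D$ elsewhere. These four spaces intersect in $U_1\otimes\dots\otimes U_4$. Hence $\Psi(f)=\Psi(e)$ for some $e$ supported on $I_1\times\dots\times I_4$.

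The block $(t,i)$ of $\Phi(f-e)$ vanishes for $i\notin I_t$. It also vanishes for $i\in I_t$, by (1) and the independence of the $h_i$, $i\in I_t$. Thus $y=\Phi(e)$ with $e$ supported on a $D/3$-box.

By (2), this $e$ is unique, and we call it $e(y)$. Uniqueness gives the first two claims. The third follows from (2), because three $D/3$-boxes lie in a common $D$-box. □

**3.2 Proposition (Almost Transitive Tournaments)**
*Fix $0<\varepsilon<1/5$. For large $D$ there are a digraph $(W,B)$ on $m$ items, where $\ln m=208D^{17}\ln D$ and $B\neq\emptyset$, and a random tournament $Z$ on $W$ such that:*

*(i) every linear order contains at most $(\frac12+\varepsilon)|B|$ arcs of $B$;*

*(ii) every arc of $B$ belongs to $Z$ with probability at least $1-4\varepsilon$;*

*(iii) every triple is cyclic in $Z$ with probability at most $\delta:=3\exp(-\varepsilon D/3)$.*

**Proof.** Let $M:=q^{4D}$ and $W:=[M]^\rho$. Then $m=M^\rho$ has the stated size. For signs $\theta\in\{\pm1\}^{[q]^4}$ consider
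$$\psi(k):=\frac1d\sum_\alpha\theta_\alpha\sin(2\pi k^Tg_\alpha),\qquad k\in\mathbb R^\rho,$$
where $\pi$ denotes the usual constant in this proof only. For random signs and fixed $k$, Hoeffding's inequality gives
$$\Pr\big[|\psi(k)|>2\sqrt{(\ln m)/d}\,\big]\le2m^{-2}.$$
Fix signs for which this event occurs at none of the $m$ points of $\frac1MW$. Modulo $\mathbb Z^\rho$, every $k$ is within $1/M$ of such a point in each coordinate. Consequently,
$$\sup_k|\psi(k)|\le\eta:=2\sqrt{(\ln m)/d}+2\pi\rho q^{-D}.$$
Since $d=D^{52}$, we have $\eta\ln m=O(D^{-1/2}\ln^{3/2}D)\to0$.

Let $B$ consist of all arcs $(u,u+\theta_\alpha g_\alpha)$ with both ends in $W$. Then $|B|\ge(1-\rho q^{-D})md$.

(i) Let $K$ be the adjacency matrix of $(W,B)$ minus its transpose. It is a principal submatrix of a convolution operator on $\ell^2(\mathbb Z^\rho)$ whose Fourier multiplier has modulus $2d|\psi(k)|$. Hence $\|K\|\le2d\eta$.

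Given a linear order, bisect it recursively into intervals, using $\lceil\log_2m\rceil$ levels. If an interval is split into $I$ and $J$, the number of forward arcs minus the number of backward arcs between them is
$$(\chi^I)^TK\chi^J\le\|K\|\,(|I|+|J|)/2.$$
The intervals of one level are disjoint, and the ends of each arc are separated exactly once. The total excess of forward arcs is thus at most $md\eta\lceil\log_2m\rceil=o(|B|)$.

We now define $Z$. Fix a linear order $\prec$ on $W$, and put $\lambda(y):=\theta^Te(y)$ for short $y$. Mark each of the $4q$ blocks independently with probability $\varepsilon$. Call $u,v\in W$ *equivalent* if $v-u$ lies in $\operatorname{im}\Phi$ and vanishes on all marked blocks. Order the equivalence classes by their $\prec$-first items, and orient the pairs as follows:

- Items in different classes follow the order of their classes.
- If $u,v$ are equivalent, $v-u$ is short, and $\lambda(v-u)>0$, take the arc $uv$.
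- All pairs not yet oriented follow $\prec$.

(ii) The ends of an arc of $B$ are equivalent with probability $(1-\varepsilon)^4$. In that case the arc belongs to $Z$, because $\lambda(\theta_\alpha g_\alpha)=1$.

(iii) A triple that meets two or more classes is not cyclic. Suppose that $u,v,w$ are equivalent and that all their differences are short. By Lemma 3.1, $Z$ orders them by the values of $\lambda(\,\cdot-u)$ and breaks ties by $\prec$. Again the triple is not cyclic.

A cyclic triple therefore has a difference in $\operatorname{im}\Phi$ that is not short, but vanishes on all marked blocks. Such a difference has more than $D/3$ nonzero blocks. For each of the three pairs, the probability that none of them is marked is at most $\exp(-\varepsilon D/3)$. □

### 3.2 From Tournaments to Stable Sets

On the affine hull of $P_{\rm LOP}$, which contains all tournaments, every slack can be written as
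$$s(x)=\mu+\sum_{i<j}a_{ij}\,(x_{ij}-\tfrac12),\qquad \mu=s(c),\quad a_{ij}\in\mathbb Z.$$
Put $a_{ji}:=-a_{ij}$. The *support* of $s$ is the set of items that occur in a pair with nonzero coefficient. We call $x_{ij}$ an *arc slack* and $x_{ij}+x_{jk}+x_{ki}-1$ a *triangle slack*.

**3.3 Lemma (Slacks of Linear Orders)**
*Suppose $s\ge0$ on $P_{\rm LOP}$. Then $\sum_{i<j}a_{ij}^2\le12\mu^2$. If the set of values of $s$ on linear orders is $\{0,1\}$, then $s$ is an arc slack or a triangle slack.*

**Proof.** Reversing an order replaces $s$ by $2\mu-s$. Hence $|s-\mu|\le\mu$ on linear orders. For a uniformly random order, $x_{ij}$ has variance $1/4$, the covariance of $x_{ij}$ and $x_{ik}$ is $1/12$, and disjoint pairs are independent. Therefore
$$12\operatorname{Var}s=\sum_{i<j}a_{ij}^2+\sum_i\Big(\sum_{j\neq i}a_{ij}\Big)^2,\tag{3}$$
which proves the first claim.

In the second case, $\mu=1/2$ and (3) equals 3. So there are at most three nonzero coefficients, each equal to $\pm1$. One coefficient gives an arc slack. Two coefficients make both sums in (3) at least 2, which is impossible. Three coefficients force the second sum to vanish, so they form a directed triangle. □

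Let $n\ge m$, and let $\varphi:W\to[n]$ be injective. The tournament $Z^\varphi$ consists of a copy of $Z$ on $\varphi(W)$, followed by the other items in their natural order. Let $z$ be a uniformly random linear order with probability $\varepsilon$, and $Z^\varphi$ otherwise. Our candidate point is
$$x^\varphi:=\mathbb Ez=\varepsilon c+(1-\varepsilon)\,\mathbb EZ^\varphi.$$
Call a node of a relaxation *small* if its slack has $\mu\le2/\varepsilon$, and *large* otherwise. We first construct a random stable set for the small nodes, however many there are.

**3.4 Lemma (Small Nodes)**
*Let $D$ be large in terms of $\varepsilon$. For every set packing relaxation of $P_{\rm LOP}$ and every $\varphi$, there is a random stable set $S$ with $\Pr[\mathfrak v\in S]\ge1-s_{\mathfrak v}(x^\varphi)$ for all small nodes $\mathfrak v$.*

**Proof.** Put $\kappa:=\lceil96/\varepsilon^2\rceil$. By Lemma 3.3 and integrality, the slack of a small node has $\sum_{i<j}|a_{ij}|\le\kappa/2$, so its support has at most $\kappa$ items. Take $D$ so large that $2\delta\kappa^4\le\varepsilon/\kappa!$.

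Each triple supports two triangle slacks, $t$ and $1-t$. Both are at least $\varepsilon/2-\delta\ge0$ at $x^\varphi$. The variable $t(z)\in\{-1,0,1,2\}$ lies outside $\{0,1\}$ exactly when the triple is cyclic. Clipping it to $[0,1]$ thus changes it with probability at most $\delta$, and changes its mean by at most $\delta$. We restore the mean by randomly flipping the result in one direction, with total probability at most $\delta$. This gives a 0/1 variable $\beta_t$ with
$$\mathbb E\beta_t=t(x^\varphi),\qquad\Pr[\beta_t\ne t(z)]\le2\delta.$$
Put $\beta_{1-t}:=1-\beta_t$, and call the triple *good* if $\beta_t=t(z)$. A good triple is not cyclic in $z$.

The set $S$ consists of the following small nodes:

- a node with triangle slack $t$, if $\beta_t=0$;
- a node with any other slack $s$, if $s(z)=0$ and all triples in the support of $s$ are good.

*Stability.* Linear orders on two sets that agree on the intersection have a common linear extension. By Observation 2.1 (i), it therefore suffices to find, for $\mathfrak u,\mathfrak v\in S$, compatible orders of the two supports on which the slacks vanish.

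If neither slack is a triangle slack, take the restrictions of $z$. Otherwise, let $s_{\mathfrak u}$ be a triangle slack with support $T$. There are two cases.

If $T$ is not contained in the support of $s_{\mathfrak v}$, the supports share at most two items. Choose any order that makes $s_{\mathfrak v}$ vanish. The three orders of $T$ with $s_{\mathfrak u}=0$ realize both orientations of each pair, so one of them is compatible.

If $T$ is contained in the support of $s_{\mathfrak v}$, then either $s_{\mathfrak v}$ is a triangle slack, and hence equals $s_{\mathfrak u}$, or $T$ is good, and the restrictions of $z$ work again.

*Probabilities.* The required bound holds with equality for arc slacks, triangle slacks, and the constants 0 and 1. By Lemma 3.3, any other slack $s$ of a small node $\mathfrak v$ is at least 2 on some linear order. Thus $\Pr[s(z)\ge2]\ge\varepsilon/\kappa!$.

Let $F$ be the event that some triple in the support of $s$ is not good, so that $\Pr[F]\le2\delta\kappa^3$. We have
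$$\mathbf 1[\mathfrak v\in S]\ \ge\ 1-s(z)+\mathbf 1[s(z)\ge2]-\kappa\,\mathbf 1[F].$$
Outside $F$, this holds because $s(z)$ is a nonnegative integer. On $F$, it holds because $s(z)\ge-\kappa/4$. Taking expectations proves the bound. □

A random choice of $\varphi$ disposes of the large nodes. Put $r:=\lfloor\delta^{-1/6}\rfloor$.

**3.5 Lemma (Large Nodes)**
*Let $D$ be large in terms of $\varepsilon$, let $n\ge m^6$, and let $s$ be the slack of a large node. For a uniformly random injection $\varphi$, we have $\Pr[s(x^\varphi)<1]\le\exp(-r)$.*

**Proof.** Put $\tau:=\varepsilon/(4m^2)$. Call an item $i$ *heavy* if $|a_{ij}|>\tau\mu$ for some $j$. By Lemma 3.3, at most $24/\tau^2=384m^4/\varepsilon^2$ items are heavy. The probability that $\varphi(W)$ contains at least $r$ of them is at most
$$\Big(m\cdot\frac{384m^4}{\varepsilon^2n}\Big)^r\le\exp(-r).$$

Fix $\varphi$ such that the set $U$ of heavy items in $\varphi(W)$ has fewer than $r$ elements. For each outcome of $Z$, choose a linear order $\sigma$ that agrees with $Z^\varphi$ on all pairs not contained in $\varphi(W)$. If $Z^\varphi$ is transitive on $U$, let $\sigma$ agree with it on $U$ as well.

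Compare $s(Z^\varphi)$ with $s(\sigma)\ge0$. Pairs contained in $\varphi(W)$, but not in $U$, contribute at most $m^2\tau\mu=\varepsilon\mu/4$ to the difference. Pairs in $U$ contribute only on an event of probability at most $r^3\delta$. They then contribute at most $4r^2\mu$, since $|a_{ij}|\le4\mu$ by Lemma 3.3. As $r^5\delta\le\delta^{1/6}\to0$, we obtain
$$\mathbb E\,s(Z^\varphi)\ge-\varepsilon\mu/4-4r^5\delta\mu\ge-\varepsilon\mu/2.$$
Hence $s(x^\varphi)\ge\varepsilon\mu-\varepsilon\mu/2>1$. □

Call a node *free* if its slack is nonnegative on the whole unit cube.

**3.6 Theorem (Gap Two for Ordering Problems)**
*Let $\varepsilon'>0$ and let $n$ be sufficiently large. Every set packing relaxation of $P_{\rm LOP}$ or $P_{\rm ASP}$ with at most*
$$\exp\big(\exp((\ln n)^{1/20})\big)$$
*nodes that are not free has gap at least $2-\varepsilon'$, even for 0/1 weights.*

**Proof.** Consider $P_{\rm LOP}$ first. Choose $0<\varepsilon<1/5$ with $(1-5\varepsilon)/(\frac12+\varepsilon)\ge2-\varepsilon'$, and put $D:=\lfloor(\ln n)^{1/18}\rfloor$. For large $n$ we have $n\ge m^6$ and $r>\exp((\ln n)^{1/20})$.

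A free large node satisfies $s(x^\varphi)\ge\varepsilon\mu>1$ for every $\varphi$. By Lemma 3.5 and a union bound, some $\varphi$ gives $s(x^\varphi)\ge1$ for all other large nodes, too. Lemma 3.4 and Observation 2.1 (ii) now show that $x^\varphi\in Q$.

Give weight one to the arcs of $\varphi(B)$ and weight zero to all others. By Proposition 3.2, $x^\varphi$ has value at least $(1-5\varepsilon)|B|$, whereas the optimum is at most $(\frac12+\varepsilon)|B|$.

A relaxation of $P_{\rm ASP}$ is also one of its face $P_{\rm LOP}$, and the two polytopes have the same optimum for nonnegative weights. The same point and weights therefore apply. □

The conflict graph of Borndörfer & Weismantel [2000, Section 3] has a node for each acyclic arc set $\mathfrak v$, with slack $\sum_{ij\in\mathfrak v}(1-x_{ij})$. All these nodes are free.

**3.7 Corollary (The Relaxation on All Acyclic Arc Sets)**
*The expansions of all valid inequalities for the antidominant of the stable set polytope of this graph, taken together, have gap $2-o(1)$.*

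The corollary covers the fence, odd cycle of dipath, and orthonormal representation inequalities of this conflict graph simultaneously, together with every other class that can be derived from it.

Several ingredients of the proof have precedents. The bisection argument in Proposition 3.2 is standard; see Charikar, Makarychev & Makarychev [2007]. Lemma 3.1 is a local testability property in the spirit of the tensor codes of Ben-Sasson & Sudan [2006], and the link between such properties and Cayley graphs is studied by Gopalan, Vadhan & Zhou [2014]. Planting an instance at random to evade a given list of inequalities is an idea of Chan, Lee, Raghavendra & Steurer [2016].

## 4 The Max Cut and the Clique Partitioning Problem

For cuts, set packing relaxations do improve on the factor two. Let $E$ be the edge set of $K_n$, and let $\operatorname{mc}(w)$ be the maximum weight of a cut.

Take the ordered pairs $(i,j)$ of distinct vertices as nodes, and join $(i,j)$ to every $(j,k)$, including $(j,i)$. For $i<j$ define
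$$\pi_{(i,j)}(x):=x_{ij}-x_{1j},\qquad\pi_{(j,i)}(x):=x_{ij}+x_{1j}-1.\tag{4}$$
For $i>1$, the first function is a lower triangle coordinate of Borndörfer & Weismantel [2000, Section 4]. The second arises from it by complementing $x_{1j}$.

**4.1 Proposition (A Relaxation with Gap at Most 3/2)**
*The map (4) defines a set packing relaxation of $P_{\rm MCP}$ of size $n(n-1)$ and gap at most $3/2$.*

**Proof.** Consider a cut with shore $U\not\ni1$. For every ordered pair, $\pi_{(i,j)}$ equals one if $i\in U$ and $j\notin U$, and is at most zero otherwise. The pairs with value one form a stable set, so (4) is a relaxation.

Conversely, let $S$ be a stable set, and let $U$ be the set of first entries of its pairs. No second entry lies in $U$. The pairs in $S$ therefore give distinct edges of the cut with shore $U$.

For $x\in Q$, Observation 2.1 (ii) now yields a random cut that contains each edge $ij$ with probability at least $\pi_{(i,j)}(x)+\pi_{(j,i)}(x)=2x_{ij}-1$. For $w\ge0$ we conclude that
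$$2w^Tx\le\operatorname{mc}(w)+w^T\mathbf 1\le3\operatorname{mc}(w).\qquad\square$$

To prove a matching lower bound, we compare an arbitrary relaxation of $P_{\rm MCP}$ of size $N$ with its *linear part*
$$L:=\Big\{x\in[0,1]^E:\ s_{\mathfrak v}(x)\ge\min_{P_{\rm MCP}}s_{\mathfrak v}\ \ (\mathfrak v\in\mathfrak V),\quad s_{\mathfrak u}(x)+s_{\mathfrak v}(x)\ge1\ \ (\mathfrak{uv}\in\mathfrak E)\Big\}.$$
This polytope contains $P_{\rm MCP}$ and is described by at most $N^2+n^2$ inequalities. All other stable set inequalities together shrink it by at most one half about the center.

**4.2 Lemma (Halving)**
*For every set packing relaxation of $P_{\rm MCP}$ and every $y\in L$, we have $\frac12(y+c)\in Q$.*

**Proof.** Let $\sigma$ be the cut defined by a uniformly random assignment $\xi\in\{0,1\}^n$ of vertices to shores, so that $\mathbb E\sigma=c$. Independently, let $t$ be uniform in $[0,1]$. Toss a fair coin to choose between
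$$z:=\sigma\qquad\text{and}\qquad z:=\frac{y+t\sigma}{1+t}.$$
In either case $z\in L$. Hence $S:=\{\mathfrak v:s_{\mathfrak v}(z)<1/2\}$ is stable.

Fix a node $\mathfrak v$ with slack $s$. Put $x:=\frac12(y+c)$, $a:=s(y)\ge0$, and $p_b:=\Pr[s(\sigma)=b]$. Since $s$ has integer coefficients and $\sigma_{ij}\equiv\xi_i+\xi_j\pmod2$, the parity of $s(\sigma)$ is an affine function of $\xi$ over $\mathbb F_2$. It is therefore constant or uniformly distributed.

If $s(\sigma)$ is always odd, then $s\ge1$ on $P_{\rm MCP}$ and hence on $L$, so $1-s(x)\le0$ and there is nothing to show for $\mathfrak v$. In all other cases, $p_1\le1/2$.

Consider the second choice of $z$. If $s(\sigma)=0$, the node is selected when $t>2a-1$. If $s(\sigma)=1$, it is selected when $t<1-2a$. Writing $(\cdot)_+$ for the positive part, we get
$$2\Pr[\mathfrak v\in S]\ \ge\ p_0+p_0\min\{1,(2-2a)_+\}+p_1(1-2a)_+.\tag{5}$$
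On the other hand, $s(c)=\mathbb Es(\sigma)\ge p_1+2(1-p_0-p_1)$, and so
$$2(1-s(x))=2-s(c)-a\ \le\ 2p_0+p_1-a.\tag{6}$$

The right side of (5) minus that of (6) is a function of $a$ that is linear on $[0,\frac12]$, linear on $[\frac12,1]$, and increasing for $a\ge1$. Its values at $0$, $\frac12$, and $1$ are
$$0,\qquad\tfrac12-p_1,\qquad1-p_0-p_1.$$
All three are nonnegative. Hence $\Pr[\mathfrak v\in S]\ge1-s(x)$, and Observation 2.1 (ii) applies. □

**4.3 Theorem (The Threshold for Max Cut)**
*For every $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$, every set packing relaxation of $P_{\rm MCP}$ of size at most $2^{n^\gamma}$ has gap at least $3/2-\varepsilon$.*

**Proof.** Take $\gamma$ to be half the exponent in Theorem 2.2. For large $n$, that theorem applies to $L$. It yields $y\in L$ and a nonzero $w\ge0$ with $w^Ty\ge(2-\varepsilon)\operatorname{mc}(w)$. By Lemma 4.2, the point $\frac12(y+c)$ lies in $Q$. Since $c\ge y/2$, its value is at least $\frac34(2-\varepsilon)\operatorname{mc}(w)$. □

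Clique partitioning is trivial for nonnegative weights. We therefore use the *agreement objectives* of correlation clustering,
$$A(x):=\sum_{ij\in F}w_{ij}(1-x_{ij})+\sum_{ij\in E\setminus F}w_{ij}x_{ij},\qquad F\subseteq E,\quad w\ge0,\quad w\ne0.$$

**4.4 Corollary (Multicuts and Clique Partitions)**
*For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for large $n$. Let $P$ be $P_{\rm CPP}$ or $P_{k\text{-MCP}}$ with $k\ge2$. Every set packing relaxation of $P$ of size at most $2^{n^\gamma}$ admits an agreement objective with $\max_QA\ge(3/2-\varepsilon)\max_PA$.*

**Proof.** The relaxation is also one of $P_{\rm MCP}$, with the same $Q$, because both polytopes are full dimensional. Let $L$ be its linear part.

For a cut $F$, let $x^F$ arise from $x$ by replacing $x_{ij}$ with $1-x_{ij}$ for all $ij\in F$. This is the switching operation of Barahona & Mahjoub [1986]. It preserves $P_{\rm MCP}$ and fixes $c$.

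Label the vertices by distinct vectors in $\mathbb F_2^{\lceil\log_2n\rceil}$. The linear forms on this space define a family $\mathcal F$ of at most $2n$ cuts, and each edge lies in half of them. The polytope
$$L^*:=\{y:\ y^F\in L\text{ for all }F\in\mathcal F\}$$
contains $P_{\rm MCP}$ and is described by at most $2n(N^2+n^2)$ inequalities. Apply Theorem 2.2 to $L^*$ with a small parameter $\varepsilon_0$, take $\gamma$ to be half the resulting exponent, and normalize $w^T\mathbf 1=1$. Since $\operatorname{mc}(w)\ge\frac12$ and $L^*$ lies in the unit cube, we obtain $y\in L^*$ with
$$w^Ty\ge1-\varepsilon_0/2,\qquad\operatorname{mc}(w)\le1/(2-\varepsilon_0).$$

Choose $F\in\mathcal F$ of weight at least $\frac12$, and put $A(x):=w^Tx^F$. By Lemma 4.2, $Q$ contains $\frac12(y^F+c)$, whose value is at least $(3-\varepsilon_0)/4$.

Now let $z$ be any multicut. Assigning its parts to two shores at random shows that $z/2\in P_{\rm MCP}$. Hence
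$$A(z)=2A(z/2)-A(0)\le\frac2{2-\varepsilon_0}-\frac12.$$
The ratio of the two bounds tends to $3/2$ as $\varepsilon_0\to0$. □

By Theorem 2.2 and Proposition 4.1, small set packing relaxations of max cut can have a strictly better gap than small linear relaxations. By Theorem 4.3, a conflict graph of quadratic size already realizes, asymptotically, the whole advantage available at quasi-polynomial size.

## 5 Relaxations with Rational Coefficients

Both lower bounds use the integrality of $\pi$. We show that this assumption cannot be dropped. The construction for linear orders borrows random additive masks from zero-knowledge proofs; see, e.g., Kilian [1992].

**5.1 Proposition (Rational Maps)**
*Let $n\ge3$. If $\pi$ may have rational coefficients, then $P_{\rm MCP}$ has a relaxation of size $n(n-1)$ and gap 1, and $P_{\rm LOP}$ has a relaxation of size $186\binom n3$ with $Q=P_{\rm LOP}$.*

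**Proof.** For cuts, use the graph of Proposition 4.1 with $\pi_{(i,j)}(x):=(x_{ij}+x_{1i}-x_{1j})/2$, where $x_{11}:=0$. The same proof applies, now with $\pi_{(i,j)}+\pi_{(j,i)}=x_{ij}$.

For linear orders, associate with each triple $i<j<k$ the functions
$$b_1:=x_{ij},\qquad b_2:=x_{jk},\qquad b_3:=x_{ki},\qquad b_4:=2-b_1-b_2-b_3.$$
They take values in $\{0,1\}$ on linear orders. The triple receives six cliques:

- For each $l\in[4]$, a clique of six nodes $(l,\beta,a)$ with $\beta\in\{0,1\}$ and $a\in\mathbb Z_3$. The coordinate of $\pi$ is $b_l/3$ if $\beta=1$, and $(1-b_l)/3$ otherwise.
- A clique of *masks* $p\in\mathbb Z_3^4$ and a clique of *masked values* $y\in\mathbb Z_3^4$. Each of these nodes has the constant coordinate $1/81$.

Within a triple, join $(l,\beta,a)$ to $p$ if $p_l\ne a$, and to $y$ if $y_l\ne\beta+a$. Join $p$ to $y$ if $\sum_l(y_l-p_l)\ne2$ in $\mathbb Z_3$. A node $(l,\beta,a)$ with $l\le3$ prescribes the orientation of a pair through $b_l=\beta$. Join any two nodes that prescribe opposite orientations of the same pair.

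Given a linear order, draw a uniform mask $p$ for each triple, and select $p$, the masked value $b+p$, and the four nodes $(l,b_l,p_l)$. This is a random stable set with mean $\pi(x)$, so we have a relaxation.

Conversely, let $x\in Q$. The coordinates of $\pi(x)$ sum to one on each of the listed cliques. The random stable set of Observation 2.1 (ii) therefore has mean exactly $\pi(x)$ and contains one node from every clique. For each triple, its four bits satisfy $\sum_l\beta_l\equiv2\pmod3$, so their sum is 2 and $\beta_1+\beta_2+\beta_3\in\{1,2\}$. The prescribed orientations thus form a tournament without cyclic triples. This is a random linear order with mean $x$, and so $x\in P_{\rm LOP}$. □
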